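\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb}

\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\bmat}{\begin{bmatrix}}
\newcommand{\emat}{\end{bmatrix}}

\begin{document}

\begin{frontmatter}

\title{Feedback Models of Low Rank Rational Processes by Row Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give an elementary proof of the theorem of Cao, Picci and Lindquist which
represents a stationary process with a rank deficient rational spectral
density as an internally stable loop with a noise-free feedback channel. One
polynomial row reduction of the density, followed by a small adjustment of
the reducing matrix, yields both channels and the closed loop. The
construction applies to every full rank subvector of maximal dimension. The
original statement also asserts that the feedback channel is causal and that
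the loop contains a delay, which is false for some subvectors. We prove the
complete statement whenever the uniquely determined feedback channel is
causal. This condition is necessary, and it always holds after a suitable
reordering of the components.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{secIntro}
A vector time series driven by fewer noise sources than it has components has
a singular spectral density. Such {\em low rank} series occur in dynamic
networks and in factor models, and their identification is easier once the
random part has been separated from the exact relations among the components.

Let $y$ be a real, zero-mean, weakly stationary process of dimension $m+p$
whose spectral density $\Phi$ is rational of rank $m$, with $m,p\ge1$. Write
\begin{equation}\label{split}
 y=\bmat y_1\\ y_2\emat,\qquad
 \Phi=\bmat \Phi_{11}&\Phi_{12}\\ \Phi_{21}&\Phi_{22}\emat,
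\end{equation}
where $y_1$ has $m$ components. We say that $y_1$ has {\em full rank} if
$\det\Phi_{11}\not\equiv0$. The main structural theorem of Cao, Picci and
Lindquist \cite[Sect.~2]{CPL} states that, for any full rank $y_1$, the
process obeys an internally stable feedback model
\begin{equation}\label{special}
 y_1=Fy_2+v,\qquad y_2=Hy_1,
\end{equation}
in which $F$ and $H$ are causal, one of them strictly so, and $v$ is
stationary of rank $m$. Versions of the theorem appear in
\cite[Theorem~4]{PCL} and \cite[Theorem~2]{CLP}, following the
continuous-time studies \cite{GL,CLPcdc}. It has since been applied to
graphical models and networks in \cite{CLi1,CLi2}.

The argument in \cite{CPL} starts from a general feedback model obtained from
two causal Wiener filters. It decorrelates the two noises by a third, acausal,
Wiener filter, and expresses $H$ through the closed-loop spectra. It then uses
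a rational left annihilator of $\Phi$ to conclude that one noise vanishes. For
the second equation of \eqref{special} alone, there is a short derivation from
a spectral factor \cite[Theorem~2.1]{CL}. To continue from there one can treat
$F$ as a controller for $H$ and invoke stabilization theory, as in
\cite[Sect.~III]{CLP}. Even this leaves something to prove, since a
stabilizing $F$ need not give a noise $v$ of finite variance; see
Section~\ref{exB}.

Our proof keeps the annihilator of \cite{CPL}, but obtains it by Euclid's
algorithm, as the lower block row of a polynomial matrix with constant
determinant. The upper block row then gives $F$, and the inverse matrix gives
the closed loop. The tools are division of polynomials and continuity of the
determinant. No Wiener filter, spectral factorization, state-space realization
or stabilization theorem is used. The idea of reading a plant and a
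stabilizing controller from one unimodular matrix is classical; see Ku\v{c}era
\cite{Kucera} and Vidyasagar \cite{Vid}. Here it is applied directly to
$\Phi$, and a dilation of one block secures the stationarity of $v$.

The statement of \cite{CPL} needs one correction. The function $H$ must equal
$\Phi_{21}\Phi_{11}^{-1}$, which is not always causal, so the theorem cannot
hold as printed for {\em every} full rank $y_1$. We prove it in full whenever
this function is causal, that is, in all cases in which it is true. In the
other cases we prove all its assertions except the causality of $H$ and the
delay in the loop, both of which are then impossible.

The paper is arranged as follows. Section~\ref{secFB} contains the theorem and
its entire proof. In Section~\ref{secChoice} we show that $y_1$ can always be
selected so that $H$ is causal. Two examples, including the counterexample to
the unrestricted statement, are given in Section~\ref{secEx}, and
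Section~\ref{secCon} concludes.

{\em Notation:} Rational matrices have real coefficients and are written as
functions of the delay $q=z^{-1}$, so that $qy(t)=y(t-1)$. We put
$G^*(q)=G(1/q)^\top$. A rational matrix is {\em causal} if it has no pole at
$q=0$, and {\em strictly causal} if it vanishes there. It is {\em stable} if
it has no pole in $|q|\le1$; thus stability includes causality. If a process
$x$ has density $\Phi_x$, then $Gx$ is defined through the spectral
representation of $x$ whenever $G\Phi_xG^*$ is integrable on the unit circle,
in particular whenever $G$ has no pole on the circle. It is jointly stationary
with $x$ and has density $G\Phi_xG^*$; see, e.g., \cite{LP}. The rank of a
process is the rank almost everywhere of its density.

\section{Feedback models of low rank processes}\label{secFB}
We first recall the notion of feedback model used in \cite{CPL}.

\begin{defn}[Feedback Model]\label{defFB}
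The equations
\begin{equation}\label{general}
 y_1=Fy_2+v,\qquad y_2=Hy_1+r
\end{equation}
form a {\em feedback model} of $y$ if
\begin{itemize}
\item the noises $v$ and $r$ are jointly stationary and mutually
uncorrelated;
\item the rational matrices $F$ and $H$ are causal, and at least one is
strictly causal;
\item the loop is well-posed and internally stable, that is, the transfer
function from $(v,r)$ to $(y_1,y_2)$,
\begin{equation}\label{NT}
 T:=N^{-1},\qquad N:=\bmat I&-F\\ -H&I\emat,
\end{equation}
exists and is causal and stable.
\end{itemize}
\end{defn}

The only preparation we need is the usual reduction to echelon form, which
does not involve the partition \eqref{split}.

\begin{lem}\label{lemEuclid}
There is a square polynomial matrix $U(q)$ with $\det U=\pm1$ such that the
last $p$ rows of $U\Phi$ vanish.
\end{lem}
\begin{pf}
Multiply $\Phi$ by a common denominator of its entries and consider the first
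nonzero column. While it has two nonzero entries, divide one by another of no
greater degree, and subtract the corresponding multiple of a row so as to
leave the remainder. Since degrees decrease, eventually a single nonzero entry
is left. Exchange its row with the top row and repeat on the remaining rows.
The result is in echelon form, so it has exactly $\rank\Phi=m$ nonzero rows.
Let $U$ be the product of the row operations. \hfill$\Box$
\end{pf}

\begin{thm}\label{thmMain}
Let $y$ have a rational spectral density of rank $m$, let $y_1$ be any full
rank $m$-dimensional subvector, and put $H:=\Phi_{21}\Phi_{11}^{-1}$.
\begin{itemize}
\item[(i)] $H$ is the unique rational matrix with $y_2=Hy_1$.
\item[(ii)] There are a causal rational $F$ and a process $v$ of full rank
$m$, jointly stationary with $y$, such that \eqref{special} holds and $T$
exists and is stable.
\item[(iii)] If $H$ is causal, $F$ can be chosen strictly causal, and
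\eqref{special} is then a feedback model in the sense of
Definition~\ref{defFB}. If $H$ is not causal, this partition admits no
feedback model with $r=0$.
\end{itemize}
\end{thm}
\begin{pf}
Partition the matrix of Lemma~\ref{lemEuclid} conformably with \eqref{split}:
\[
 U=\bmat C&-D\\ -B&A\emat .
\]

{\em 1. The lower block row.} From $[-B\ \ A]\,\Phi=0$ we get
$B\Phi_{11}=A\Phi_{21}$, that is,
\[
 [-B\ \ A]=A\,[-H\ \ I].
\]
The left side has rank $p$ at every $q$, so $A(q)$ is invertible wherever $H$
has no pole. Cancelling $A$ gives $[-H\ \ I]\,\Phi=0$. Hence
$H\Phi_{11}H^*=H\Phi_{12}=\Phi_{22}$ is integrable, so $Hy_1$ is defined, and
$y_2-Hy_1$ has zero spectral density. Conversely, $y_2=\tilde Hy_1$ implies
$\Phi_{21}=\tilde H\Phi_{11}$. This proves (i), and with it the last assertion
of (iii).

{\em 2. The upper block row.} We modify this row so that $C$ becomes
invertible at $q=0$ and on the unit circle, while keeping
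\begin{equation}\label{open}
 \det U(q)\ne0\quad\text{for } |q|\le1 .
\end{equation}
Since the disc is compact, \eqref{open} survives all sufficiently small
changes in the coefficients of $C$.

If $H$ is causal, then $A(0)$ is invertible by Step~1, and we add
$D(0)A(0)^{-1}$ times the lower block row to the upper one. This preserves
$\det U$ and makes $D(0)=0$, whence $\det C(0)\det A(0)=\pm1$. If $H$ is not
causal, we instead replace $C$ by $C+\varepsilon I$, where $\varepsilon$ is
real and small and $-\varepsilon$ is not an eigenvalue of $C(0)$.

In both cases $C(0)$ is now invertible, so $\det C$ has finitely many roots.
Replace $C(q)$ by $C(\rho q)$, where $\rho>0$ is close to $1$ and is not the
modulus of a root. Then $C(0)$ is unchanged, \eqref{open} still holds, and $C$
is invertible on the unit circle.

{\em 3. The loop.} Put $F:=C^{-1}D$. It is causal, and strictly causal if $H$
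is causal. It has no pole on the unit circle, so $v:=y_1-Fy_2$ is defined and
jointly stationary with $y$, and \eqref{special} holds. Since $D=CF$ and
$B=AH$, we have $U=\diag(C,A)\,N$. Therefore $N$ is nonsingular and
\[
 T=U^{-1}\diag(C,A),
\]
which is stable by \eqref{open}. Finally, $N\Phi N^*=\diag(\Phi_v,0)$ shows
that $v$ has rank $m$. This proves (ii). As $r=0$ is uncorrelated with $v$, it
also proves (iii). \hfill$\Box$
\end{pf}

\noindent{\bf Remark:} When $H$ is not causal, the function $F$ in (ii) cannot
have a delay. Indeed, $NT=I$ gives $T_{11}=I+FT_{21}$ and $T_{21}=HT_{11}$. If
$T$ is stable and $F(0)=0$, then $T_{11}(0)=I$, and so $H=T_{21}T_{11}^{-1}$
is causal.

\section{Choice of the full rank subvector}\label{secChoice}
The same row reduction shows that the condition in Theorem~\ref{thmMain}(iii)
can always be met. The selection of columns below is the familiar choice of
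inputs and outputs in behavioral system theory \cite{Willems}.

\begin{prop}\label{propChoice}
The components of any process $y$ with a rational spectral density of rank $m$
can be ordered so that $y_1$ has full rank and $H$ is causal. In this
ordering, $y$ has a feedback model \eqref{special} with $v$ of full rank $m$.
\end{prop}
\begin{pf}
Let $R$ consist of the last $p$ rows of the matrix in Lemma~\ref{lemEuclid}.
Then $R\Phi=0$ and $R(0)$ has $p$ independent columns. Take the corresponding
components of $y$ as $y_2$ and, after reordering, write $R=[-B\ \ A]$. Since
$A(0)$ is invertible, $G:=A^{-1}B$ is causal. From $[-G\ \ I]\,\Phi=0$ and
$\Phi=\Phi^*$ we obtain
\[
 \Phi=\bmat I\\ G\emat\Phi_{11}\bmat I& G^*\emat .
\]
Thus $\Phi_{11}$ has rank $m$ and $H=G$. Now apply Theorem~\ref{thmMain}.
\hfill$\Box$
\end{pf}

\noindent{\bf Remark:} The admissible partitions can also be recognized from
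an innovation model. Let $\Phi=WW^*$, where $W$ is a stable rational
$(m+p)\times m$ matrix with $\rank W(0)=m$, as is the case for the minimum
phase factor. Let $W_1,W_2$ be its blocks. For a full rank $y_1$ we have
$H=W_2W_1^{-1}$, and {\em $H$ is causal if and only if $W_1(0)$ is
invertible}. Sufficiency is clear, and necessity follows from
\[
 W(0)=\bmat I\\ H(0)\emat W_1(0).
\]
This is the counterpart at $z=\infty$ of the stability criterion for $H$ in
\cite[Sect.~3]{CPL} and \cite[Theorem~3.2]{CL}. It holds in particular for
noise models with a monic upper block, such as those of \cite{WVD}.

\section{Examples}\label{secEx}
In both examples $m=p=1$ and $e$ is a scalar white noise of unit variance.

\subsection{Example 1 [A noncausal feedback channel]}\label{exA}
Let $y_1(t)=e(t-1)$ and $y_2(t)=e(t)$. The joint process has rank one and
$\Phi_{11}=1$, so the hypotheses of the theorem in \cite{CPL} hold. However,
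$H=q^{-1}$ is not causal. In fact $y_2(t)$ is orthogonal to the present and
past of $y_1$. Hence there is no feedback model with $r=0$.

On the other hand, the equations
\[
 y_1=qy_2+0,\qquad y_2=0\cdot y_1+e
\]
satisfy Definition~\ref{defFB}. So full rank of $y_1$ does not force $r=0$ in
a given feedback model, and this is the step of the proof in \cite{CPL} that
fails.

Part (ii) of Theorem~\ref{thmMain} holds here with $F=2$, $v=(q-2)e$ and
\[
 T=\frac1{q-2}\bmat q&2q\\ 1&q\emat .
\]
Exchanging the two components gives the causal channel $H=q$, in agreement
with Proposition~\ref{propChoice}.

\subsection{Example 2 [An unstable feedback channel]}\label{exB}
The second simulation example of \cite{CPL} is
\[
 y_1=\frac{1+2q}{1-q/5}\,e,\qquad y_2=\frac{1-2q}{1-q/5}\,e .
\]
Here $H=(1-2q)/(1+2q)$ is causal and unstable. A matrix with the properties in
Lemma~\ref{lemEuclid} is
\[
 U=\bmat 1/2&1/2\\ -(1-2q)&1+2q\emat .
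\]
The row operation of Step~2 gives $C=1-q$ and $D=q$. The controller $q/(1-q)$
already stabilizes the loop internally. But the transfer function from $e$ to
$v$ would then be $1/[(1-q)(1-q/5)]$, which is not square integrable on the
unit circle. This is the reason for the dilation. With $\rho=3/4$ we get
$\det U=1+q/4+q^2/2$, which has no zero in $|q|\le1$, and we obtain a feedback
model with
\[
 F=\frac{q}{1-3q/4},\qquad
 v=\frac{1+q/4+q^2/2}{(1-3q/4)(1-q/5)}\,e .
\]

\section{Conclusions}\label{secCon}
For a process with a rank deficient rational spectral density, the
deterministic relation, a stabilizing forward channel and a full rank
stationary input noise all come from one row reduction of the density. A full
rank subvector of maximal dimension admits a feedback model with a noise-free
feedback channel exactly when $\Phi_{21}\Phi_{11}^{-1}$ is causal, and the
same reduction exhibits such a subvector.

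\end{document}
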